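# A Short Proof of the Exact Error Formulas for Overparameterized Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning (MTL), one model is fitted to the pooled data of several tasks. For overparameterized linear regression with Gaussian features, Banayeeanzade, Soltanolkotabi and Rostami found the exact expected generalization error and knowledge transfer of the minimum-norm multi-task learner. Their proof partitions the Gram matrix by task, inverts it in $2\times2$ and $3\times3$ block form, and integrates out the blocks in turn. We prove the same theorem, under the same hypotheses, in about a page. The cross-task terms need no integration: they are determined by the exchangeability of the samples and the identity $S^{-1}S=I$ for the Gram matrix $S$. The only integrals left are the means of a chi-squared variable and of its reciprocal. As an application, we give a short derivation of the same authors' results on replay-based continual learning.

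## 1 Introduction

Training one model on several tasks lets each task draw on the data of the others (Caruana, 1997). Tasks that disagree can also interfere, particularly when the model is large enough to fit every training label. Linear regression is the basic setting in which both effects can be measured exactly.

Banayeeanzade et al. (2025, Theorem 3.2) did so for any number of tasks, any task vectors and any sample sizes, provided the number of parameters exceeds the total sample size by at least two. Their formulas are compact, but the derivation takes seven lemmas, most of which serve to evaluate the interaction between tasks. This paper obtains that interaction from symmetry. In detail:

- We prove the full theorem from one elementary lemma about individual samples. The proof uses no block inversion, no task-wise projections and no Wishart distribution theory. It is contained in Appendices A.1 and A.2.

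- We deduce the continual learning (CL) results of Banayeeanzade et al. from a single identity, which compares a warm-started learner with a learner retrained from zero.

## 2 Related Work

**Multi-Task Learning.** The original proof writes the learner as a sum of per-task contributions and expands its squared error. The square terms require a $2\times2$ block inverse. The cross terms require a $3\times3$ block inverse, followed by successive conditioning on blocks of data (Banayeeanzade et al., 2025, Lemmas A.1–A.4 and A.6–A.8). Song et al. (2026) study the same pooled estimator under more general feature distributions. Their formulas carry error terms that vanish as the dimension grows, so they do not give the finite-sample identities considered here.

**Continual Learning.** Lin et al. (2023) computed the expected error of sequential training without memory. Deng et al. (2025) obtained exact formulas for rehearsal with freshly drawn memory samples. They meet the same cross-task terms and also evaluate them by partitioning the data into task blocks. We know of no earlier exact derivation of the multi-task formulas that avoids this step.

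**Overparameterization and Gram Matrices.** The argument closest to ours is the single-task proof of Belkin et al. (2020). We borrow its use of rotational symmetry and of the chi-squared law behind the diagonal of $S^{-1}$. Inverse Wishart moments, and their computation by invariance, are well studied (von Rosen, 1988; Cook & Forzani, 2011), and we claim no novelty for the moments in our lemma. The entrywise product of a matrix with its transposed inverse is also classical, as is the fact that its rows sum to one. See Fiedler (1964) for the positive definite case and Bristol (1966) for its use in control theory, where it is called the relative gain array. Our contribution is to observe that the whole multi-task theorem reduces to this row-sum identity and the single-task diagonal computation.

## 3 Theoretical Results on Overparameterized MTL

We recall the model of Banayeeanzade et al. (2025) and then state their theorem.

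### 3.1 Problem Formulation

**Data Model.** There are $T$ tasks with fixed vectors $w_1^*,\dots,w_T^*\in\mathbb R^p$. The dataset $\mathcal D_t$ of task $t$ consists of $n_t$ samples $(x,y)$ with

$$y=x^\top w_t^*+z,\qquad x\sim\mathcal N(0,I_p),\qquad z\sim\mathcal N(0,\sigma^2).$$

All feature vectors and noise variables are independent. The loss of $w\in\mathbb R^p$ on task $t$ is $\mathcal L_t(w)=\|w-w_t^*\|^2$, where $\|\cdot\|$ is the Euclidean norm.

**Data Model in Matrix Form.** Number the $\bar n=\sum_t n_t$ samples consecutively, and let $v_i$ be the vector of the task that produced sample $i$. Then $y_i=x_i^\top v_i+z_i$. Write $X=[x_1,\dots,x_{\bar n}]\in\mathbb R^{p\times\bar n}$ and $y=(y_1,\dots,y_{\bar n})^\top$.

**Single-Task Learning.** The single-task learner $w_t$ is the vector of least norm that fits $\mathcal D_t$ exactly. Its error is the baseline for knowledge transfer.

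**Theorem 3.1** (Belkin et al., 2020; see also Hastie et al., 2022). *If $p\ge n_t+2$, then*

$$\mathbb E[\mathcal L_t(w_t)]=\Big(1-\frac{n_t}{p}\Big)\|w_t^*\|^2+\frac{n_t\sigma^2}{p-n_t-1}.\tag{1}$$

We do not assume this result. It is the case $T=1$ of our proof.

### 3.2 Main Results on Multi-Task Learning

The multi-task learner is

$$w_{1:T}=\operatorname*{arg\,min}_{w\in\mathbb R^p}\|w\|^2\quad\text{s.t.}\quad X^\top w=y.$$

Its *average generalization error* and *average knowledge transfer* are

$$G(w_{1:T})=\frac1T\sum_{t}\mathcal L_t(w_{1:T}),\qquad K(w_{1:T})=\frac1T\sum_{t}\big[\mathcal L_t(w_t)-\mathcal L_t(w_{1:T})\big].$$

**Theorem 3.2** (Banayeeanzade et al., 2025). *Let $p\ge\bar n+2$ and put $d=p-\bar n-1$. Then*

$$\mathbb E[G(w_{1:T})]=\sum_{t,t'}\frac{n_{t'}}{Tp}\Big(1+\frac{Tn_t}{2d}\Big)\|w_t^*-w_{t'}^*\|^2+\frac1T\Big(1-\frac{\bar n}{p}\Big)\sum_t\|w_t^*\|^2+\frac{\bar n\sigma^2}{d},\tag{2}$$

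$$\begin{aligned}\mathbb E[K(w_{1:T})]={}&2\sum_{t,t'}\frac{n_{t'}}{Tp}\Big(1+\frac{Tn_t}{2d}\Big)\langle w_t^*,w_{t'}^*\rangle-\Big(1+\frac1T+\frac{\bar n}{d}\Big)\sum_t\frac{n_t}{p}\|w_t^*\|^2\\&-\frac{\bar n\sigma^2}{d}+\frac1T\sum_t\frac{n_t\sigma^2}{p-n_t-1}.\end{aligned}\tag{3}$$

The proof is in Appendix A. Like the original proof, it also gives the loss on each individual task. In fact, for every fixed $u\in\mathbb R^p$,

$$\mathbb E\|w_{1:T}-u\|^2=\Big(1-\frac{\bar n}{p}\Big)\|u\|^2+\sum_t\frac{n_t}{p}\|w_t^*-u\|^2+\sum_{t,t'}\frac{n_tn_{t'}}{2pd}\|w_t^*-w_{t'}^*\|^2+\frac{\bar n\sigma^2}{d}.\tag{4}$$

Three observations make the proof short. Write $S=X^\top X$.

1. **Two moments suffice.** The expected loss on every task is determined by $\mathbb E[w_{1:T}]$ and $\mathbb E\|w_{1:T}\|^2$. Apart from a noise term, both are read off from the matrices $\mathbb E[(S^{-1})_{ij}x_ix_j^\top]$.

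2. **Symmetry leaves two numbers.** By rotational invariance, each of these matrices is a multiple of the identity. The feature vectors are exchangeable, even when the tasks have different sizes, so the multiple depends only on whether $i=j$.

3. **One number determines the other.** The identity $S^{-1}S=I$ relates the case $i\ne j$ to the case $i=j$, which is a ratio of chi-squared variables. This also explains why task dissimilarity and label noise share the denominator $d$.

## 4 Theoretical Results on Replay-Based CL

Suppose now that the tasks arrive in order. After task $t$, the learner keeps a buffer $\mathcal M_t\subseteq\mathcal M_{t-1}\cup\mathcal D_t$, where $\mathcal M_0=\emptyset$ and the indices of the stored samples are fixed in advance. For a set $\mathcal A$ of samples, let $\rho(\mathcal A,u)$ be the right side of (4) evaluated with the sample counts of $\mathcal A$.

**Pure Replay.** At step $t+1$, this learner returns the vector of least norm that fits $\mathcal M_t\cup\mathcal D_{t+1}$. By (4), its expected squared distance to $u$ is $\rho(\mathcal M_t\cup\mathcal D_{t+1},u)$ whenever $p\ge|\mathcal M_t|+n_{t+1}+2$.

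**Replay with a Warm Start.** This learner starts at $w_{\vec 0}=0$. It takes $w_{\overrightarrow{t+1}}$ to be the vector nearest to $w_{\vec t}$ that fits $\mathcal M_t\cup\mathcal D_{t+1}$.

**Theorem 4.1.** *Suppose that $p\ge|\mathcal M_t|+n_{t+1}+2$ for all $0\le t<T$, and put $\alpha_t=1-n_{t+1}/(p-|\mathcal M_t|)$. Then, for all such $t$ and every fixed $u\in\mathbb R^p$,*

$$\mathbb E\|w_{\overrightarrow{t+1}}-u\|^2-\rho(\mathcal M_t\cup\mathcal D_{t+1},u)=\alpha_t\Big(\mathbb E\|w_{\vec t}-u\|^2-\rho(\mathcal M_t,u)\Big).\tag{5}$$

With $m$ stored samples per task and $u=w_i^*$, this is a compact form of the recursion in Appendix A.4 of Banayeeanzade et al. (2025).

For their two-task results, take $\sigma=0$, $n_1=n_2=n$, $|\mathcal M_1|=m$ and $\|w_1^*\|^2=\|w_2^*\|^2=\nu$. Put $\Delta=\|w_1^*-w_2^*\|^2$ and $d=p-n-m-1$. At $t=1$, the right side of (5) is $\alpha_1\frac{n-m}{p}(\|w_1^*-u\|^2-\|u\|^2)$. The final expected losses are therefore as follows.

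| Learner | Task 1 | Task 2 |
|---|---|---|
| Pure replay | $(1-\frac{n+m}{p})\nu+\frac np(1+\frac md)\Delta$ | $(1-\frac{n+m}{p})\nu+\frac mp(1+\frac nd)\Delta$ |
| Warm start | $\alpha_1(1-\frac np)\nu+\frac np(1+\frac md)\Delta$ | $\alpha_1(1-\frac np)\nu+\frac np(1-\frac{n-m}{p-m}+\frac md)\Delta$ |

The average of a row is the generalization error. The Task 1 entry minus $(1-\frac np)\nu$ is the forgetting. This recovers Theorems 4.1 and 4.2 of that paper.

## 5 Conclusion

The exact multi-task formulas follow from one chi-squared computation, two symmetries of Gaussian data, and the identity $S^{-1}S=I$. The replay formulas need one further use of rotational invariance. Appendix B discusses the scope of the method.

## A Proof of Theorems

### A.1 A Useful Lemma

**Notation.** Let $d=p-\bar n-1\ge1$. Almost surely the columns of $X$ are linearly independent, so $S=X^\top X$ and $H=S^{-1}$ are symmetric positive definite. We use the standard values $\mathbb E[\chi_k^2]=k$ for $k\ge0$ and $\mathbb E[1/\chi_k^2]=1/(k-2)$ for $k\ge3$.

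**Lemma A.1.** *For all $i$ and $j$,*

$$\mathbb E[H_{ii}]=\frac1d,\qquad \mathbb E[H_{ij}\,x_ix_j^\top]=\frac{c_{ij}}{p}I_p,\qquad\text{where}\quad c_{ij}=\Big(1+\frac{\bar n}{d}\Big)\delta_{ij}-\frac1d.$$

*Proof.* We first show that $\mathbb E[H_{ij}S_{ij}]=c_{ij}$, and then pass to matrices.

*Diagonal entries.* Write $x_i=q+r$, where $q$ lies in the span of the other columns and $r$ is orthogonal to them. Then $X^\top r=\|r\|^2e_i$. The vector $r$ lies in the column space of $X$, onto which $XHX^\top$ projects, so

$$\|r\|^2=r^\top XHX^\top r=\|r\|^4H_{ii}.$$

Hence $H_{ii}=1/\|r\|^2$ and $H_{ii}S_{ii}=1+\|q\|^2/\|r\|^2$. Given the other columns, $q$ and $r$ are projections of a standard Gaussian vector onto orthogonal subspaces of dimensions $\bar n-1$ and $d+2$. Their squared norms are therefore independent $\chi^2_{\bar n-1}$ and $\chi^2_{d+2}$ variables, and

$$\mathbb E[H_{ii}]=\frac1d,\qquad\mathbb E[H_{ii}S_{ii}]=1+\frac{\bar n-1}{d}=c_{ii}.$$

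The remaining expectations exist, because $H_{ij}^2\le H_{ii}H_{jj}$ gives $2|H_{ij}|\,\|x_i\|\,\|x_j\|\le H_{ii}S_{ii}+H_{jj}S_{jj}$.

*Off-diagonal entries.* We have $\sum_jH_{ij}S_{ij}=(HS)_{ii}=1$. The expectations of the $\bar n-1$ terms with $j\ne i$ thus add up to $-(\bar n-1)/d$. They are equal, since permuting the columns preserves the law of $X$. So each is $-1/d=c_{ij}$.

*Matrices.* Let $M=\mathbb E[H_{ij}x_ix_j^\top]$. For any orthogonal $p\times p$ matrix $U$, replacing $X$ by $UX$ preserves its law and leaves $H$ unchanged. Hence $M=UMU^\top$. Taking $U$ to be coordinate sign changes and permutations shows that $M$ is a multiple of $I_p$. Its trace is $\mathbb E[H_{ij}S_{ij}]=c_{ij}$. ∎

### A.2 Proof of Theorems 3.1 and 3.2

*Proof.* The vector $XHy$ fits the data and lies in the column space of $X$. Every other solution differs from it by a vector orthogonal to that space. Therefore $w_{1:T}=XHy$, which gives

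$$\|w_{1:T}\|^2=\sum_{i,j}H_{ij}\,y_iy_j,\qquad w_{1:T}=\sum_{i,j}H_{ij}\,x_iy_j.$$

Put

$$a=\sum_i\|v_i\|^2=\sum_tn_t\|w_t^*\|^2,\qquad b=\sum_iv_i=\sum_tn_tw_t^*.$$

Substitute $y_i=x_i^\top v_i+z_i$, average over the noise, and apply Lemma A.1:

$$\mathbb E\|w_{1:T}\|^2=\sum_{i,j}\frac{c_{ij}}p\langle v_i,v_j\rangle+\sigma^2\sum_i\mathbb E[H_{ii}]=\frac ap+\frac{\bar na-\|b\|^2}{pd}+\frac{\bar n\sigma^2}{d}.$$

In particular $w_{1:T}$ is integrable. Since $\sum_ic_{ij}=1$, the same steps give

$$\mathbb E[w_{1:T}]=\sum_{i,j}\frac{c_{ij}}p\,v_j=\frac bp.$$

Thus, for every fixed $u$,

$$\mathbb E\|w_{1:T}-u\|^2=\|u\|^2+\frac{a-2\langle b,u\rangle}{p}+\frac{\bar na-\|b\|^2}{pd}+\frac{\bar n\sigma^2}{d}.\tag{6}$$

It remains to write (6) in the stated forms.

*Generalization error.* Expanding the squares shows that

$$a-2\langle b,u\rangle=\sum_tn_t\|w_t^*-u\|^2-\bar n\|u\|^2,\qquad\bar na-\|b\|^2=\frac12\sum_{t,t'}n_tn_{t'}\|w_t^*-w_{t'}^*\|^2.$$

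These identities turn (6) into (4). Averaging (4) over $u=w_1^*,\dots,w_T^*$ gives (2). Applying (4) to task $t$ alone, with $u=w_t^*$, gives (1).

*Knowledge transfer.* Equation (1) holds for every task, since $p\ge\bar n+2\ge n_t+2$. Subtract (6) with $u=w_t^*$ from (1), and average over $t$:

$$\mathbb E[K(w_{1:T})]=\frac{2}{Tp}\sum_t\langle b,w_t^*\rangle+\frac{\|b\|^2}{pd}-\Big(1+\frac1T+\frac{\bar n}{d}\Big)\frac ap-\frac{\bar n\sigma^2}{d}+\frac1T\sum_t\frac{n_t\sigma^2}{p-n_t-1}.$$

By the definitions of $a$ and $b$, this is (3). ∎

### A.3 Proof of Theorem 4.1

*Proof.* Let $f$ and $f'$ be the vectors of least norm that fit $\mathcal M_t$ and $\mathcal M_t\cup\mathcal D_{t+1}$, respectively. Let $V\supseteq V'$ be the orthogonal complements of the feature vectors in these two sets, and let $\Pi$ and $\Pi'$ be the orthogonal projections onto them. The two solution sets are $f+V$ and $f'+V'$, with $f\perp V$ and $f'\perp V'$.

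Since $w_{\vec t}$ already fits $\mathcal M_t$, we have $w_{\vec t}=f+\Pi w_{\vec t}$. The update rule gives $w_{\overrightarrow{t+1}}=f'+\Pi'w_{\vec t}$. Expanding the squares yields

$$\begin{aligned}\|w_{\vec t}-u\|^2-\|f-u\|^2&=(w_{\vec t}-2u)^\top\Pi\,w_{\vec t},\\\|w_{\overrightarrow{t+1}}-u\|^2-\|f'-u\|^2&=(w_{\vec t}-2u)^\top\Pi'w_{\vec t}.\end{aligned}\tag{7}$$

All terms are integrable, by (4) and induction on $t$.

Condition on $\mathcal D_1,\dots,\mathcal D_t$, which fixes $w_{\vec t}$ and $V$. The law of the new features is invariant under every orthogonal map that fixes $V^\perp$ pointwise. The conditional mean of $\Pi'$ therefore commutes with all such maps. It is also symmetric and vanishes on $V^\perp$, so it is a multiple of $\Pi$. Comparing traces shows that the multiple is $\dim V'/\dim V=\alpha_t$.

The second line of (7) thus has $\alpha_t$ times the expectation of the first. Finally, (4) gives $\mathbb E\|f-u\|^2=\rho(\mathcal M_t,u)$ and $\mathbb E\|f'-u\|^2=\rho(\mathcal M_t\cup\mathcal D_{t+1},u)$. The first of these also holds for an empty buffer, where $f=0$ and $\rho(\emptyset,u)=\|u\|^2$. This proves (5). ∎

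## B Limitations and Future Work

The proofs use only that the noise is independent of the features, with mean zero and covariance $\sigma^2I$. They do rely on isotropy of the features, as does the original theorem. For a common covariance other than a multiple of the identity, exchangeability and the row-sum identity remain valid, but the matrices in Lemma A.1 need not be scalar. If the covariance varies between tasks, exchangeability fails as well.

Theorem 4.1 assumes that the buffer is chosen without looking at the data. Selection rules that depend on the samples would need a different argument.
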